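\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\E}{\mathbb{E}}

\title{Anonymous independent rewards achieve half of the first best for known costs and subadditive values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much a user-generated-content (UGC) website with a fixed budget loses by paying all users through one reward function that depends only on the content being rewarded. Suppose that costs are known and that the website breaks ties. For arbitrary costs and any number of users, we show that every collection of contents affordable with personalized payments splits into two parts, each of which can be elicited by such a function within the same budget. Hence reward functions achieve half of the first-best value for every monotone subadditive objective, and this is tight. For an explicitly listed set of contents and fixed $\epsilon>0$, we achieve a $1/2-\epsilon$ fraction in polynomial time for additive objectives, and a $1-1/\sqrt e-\epsilon$ fraction in randomized polynomial time for monotone submodular objectives. Beating either constant is NP-hard. The same two constants are the exact guarantees when types are private and independent, actions are hidden, and the budget holds in expectation.
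\end{abstract}

\section{Introduction}\label{sec:intro}

A user-generated-content (UGC) website does not produce its own videos, answers or articles. It announces how contributions will be paid, and its users decide what to make. The users differ in what they are able to produce and in what it costs them, and the money available for rewards is limited.

Payment rules come in two kinds. In a \emph{competitive} rule, such as a rank-order or proportional rule \cite{GH14}, the pay of a user depends on what the others post. In an \emph{independent} rule it does not. Chen, Tang, Wang, Xiao and Yang \cite{CTWXY19} study rules that are both independent and anonymous, so that a single reward function applies to everybody. They compute the best such function for a one-parameter family of linear costs with quality caps, and they show that it can beat the proportional rule by an unbounded factor. Their later paper \cite{CTWXY22} treats a class of convex costs, in which linear rewards achieve half of the value of the best reward function, and proves that the general problem is NP-hard. These results use the best reward function as the benchmark. They do not tell a website how much it gives up by using a reward function at all.

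The natural benchmark for that purpose is the \emph{first best}, which is the largest value obtainable by telling each user what to make and reimbursing her exact cost. When all users supply the same item, one price achieves half of the first best \cite{Singer10}. When each user owns one item and values are additive, one rate per unit of value does so in large markets \cite{AGN14}. Anagnostides et al.\ \cite{ABL26} give a competitive rule that loses a factor of at most $(2-\lambda)/(1-\lambda)$ for submodular values, if users only decide whether to participate and every cost is at most a $\lambda$ fraction of the budget. These mechanisms do not need to know the costs. However, no mechanism with that property achieves a constant fraction of the first best once a user can choose among many possible contributions \cite{ABL26,NPS25}. In multi-agent contracts, where costs are known and the objective is profit, requiring equal pay loses a nearly logarithmic factor \cite{FGPS26,DLS26}.

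When users can choose what to make, a reward intended for one of them is also available to everyone who can imitate her. It raises the pay that these imitators need for their own contents, which in turn raises the pay of their imitators. Linear rewards do not control this effect. For example, suppose one user can produce quality $\delta$ for free, or quality $1$ at a cost equal to the budget. Every linear reward that respects the budget, capped or not, obtains quality at most $\delta$. We therefore ask:

\begin{quote}
With arbitrary costs and a fixed budget, what fraction of the first best can an anonymous independent reward function achieve, and what fraction can be achieved efficiently?
\end{quote}

As in \cite{CTWXY19}, our main model has known costs, quasi-linear utilities and ties broken by the website. The value of the website is a monotone function of the collection of posted contents. We assume no convexity or single-crossing property of the costs, and we make no large-market assumption. Our results are as follows.

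\begin{enumerate}
\item For every subadditive value, a reward function achieves half of the first best. For submodular values, a budget $\beta\ge1$ times larger achieves a $\lfloor\beta\rfloor/(\lfloor\beta\rfloor+1)$ fraction. Both bounds are tight (Theorem \ref{thm:half}).
\item No competitive or personalized mechanism with the same budget beats the best reward function by more than a factor of $2$ in a pure equilibrium, for subadditive values, or by more than a factor of $3$ in a mixed equilibrium, for additive values. Both factors are tight (Theorems \ref{thm:compete} and \ref{thm:mixed}).
\item When the contents are listed explicitly, the polynomial-time approximation threshold is $1/2$ for additive values unless $\mathrm P=\mathrm{NP}$. The randomized threshold for submodular values is $1-1/\sqrt e\approx0.393$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithms compete with the first best, and the hardness holds even against the best reward function (Theorems \ref{thm:alg} and \ref{thm:hard}).
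\item In a finite Bayesian model with independent private types, hidden actions and a budget in expectation, the exact guarantees are $1/2$ for additive values and $1-1/\sqrt e$ for submodular values (Theorem \ref{thm:bayes}).
\end{enumerate}

\subsection{Our Techniques}

We optimize over the collection $S$ of contents to be elicited, and derive the reward function afterwards. Let $\Gamma(S)$ be the least total cost at which distinct users can produce $S$. By the theory of assignment markets \cite{Shapley62,SS71,Leonard83}, $\Gamma$ is supermodular, and the cheapest reward function that elicits $S$ pays
\[
P(S)=\sum_{j\in S}\bigl(\Gamma(S)-\Gamma(S-j)\bigr).
\]
This can be $n$ times larger than $\Gamma(S)$ when there are $n$ users. Our main step is to show that every collection $T$ has a partition $T=S_0\cup S_1$ with
\[
P(S_0)\le\Gamma(T)\qquad\text{and}\qquad P(S_1)\le\Gamma(T).
\]
We take the partition that minimizes $\Gamma(S_0)+\Gamma(S_1)$. The reward of a content in one part is then at most the cost of adding it to the other part, and supermodularity bounds the sum of these costs. The partition does not depend on the objective, and one minimum-cost flow finds it. Choosing an extremal partition and moving one element is a familiar device from graph decomposition \cite{Lovasz66}, and charging payments to a disjoint solution is reminiscent of frugality bounds \cite{Talwar03}. We are not aware of an earlier statement of this splitting property.

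For submodular values we combine splitting with the continuous greedy algorithm \cite{CCPV11,FNS11}, stopped at time $1/2$, and with partial enumeration \cite{Sviridenko04}. Payments do not add up across contents, so we need a lemma that merges two reward functions at a small extra cost. The hardness proof starts from Label Cover, in the manner of reductions to Red-Blue Set Cover \cite{CDKM00}. It makes it hard to reward users with high costs without also rewarding almost all users who would work for free.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\ldots,n\}$ be the set of agents and let $X$ be a set of possible contents. An element of $X$ describes everything on which a reward may depend. It can be a quality, a topic together with a quality, or a whole portfolio. Agent $i$ chooses $x_i\in X\cup\{\bot\}$, where $\bot$ means posting nothing, and incurs a cost $c_i(x_i)\in[0,\infty]$ with $c_i(\bot)=0$. An infinite cost marks a content that she cannot produce. Until Section \ref{sec:bayes}, the website knows all costs.

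The \emph{catalog} of a profile $x=(x_1,\ldots,x_n)$ is the multiset of its entries other than $\bot$. The website has a value function $v$ on finite multisets of contents, and we write $v(x)$ for the value of the catalog of $x$. We always assume that $v$ is monotone and $v(\emptyset)=0$. Writing $+$ for the sum of multisets, we call $v$
\begin{itemize}
\item \emph{additive} if $v(A+A')=v(A)+v(A')$ for all $A,A'$;
\item \emph{submodular} if $v(A+a)-v(A)\ge v(A'+a)-v(A')$ for all $A\subseteq A'$ and $a\in X$;
\item \emph{subadditive} if $v(A+A')\le v(A)+v(A')$ for all $A,A'$.
\end{itemize}
Each class is contained in the next.

\begin{definition}[Reward function]
A reward function is a map $f:X\cup\{\bot\}\to\mathbb R_{\ge0}$ with $f(\bot)=0$. It \emph{supports} a profile $x$ if, for every $i$, the choice $x_i$ maximizes $f(a)-c_i(a)$ over $a\in X\cup\{\bot\}$.
\end{definition}

Given a budget $B>0$, the website chooses $f$ and $x$ to solve
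\begin{equation}\label{eq:problem}
\begin{aligned}
\text{maximize}\quad & v(x)\\
\text{subject to}\quad & \text{(incentive constraint)} && f\text{ supports }x,\\
& \text{(budget constraint)} && \textstyle\sum_{i=1}^n f(x_i)\le B.
\end{aligned}
\end{equation}
We denote the supremum by $\OPT(B)$. The problem of \cite{CTWXY19} is the case where $X=(0,\infty)$, $v$ is the total quality, and $c_i(a)$ equals $aC/q_i$ for $a\le q_i$ and $\infty$ otherwise.

A profile is \emph{affordable} if $\sum_i c_i(x_i)\le B$. The \emph{first best} $\FB(B)$ is the supremum of $v(x)$ over affordable profiles. A supported profile satisfies $f(x_i)\ge c_i(x_i)$, so $\OPT(B)\le\FB(B)$.

In computational statements, $X$ is finite and listed explicitly, all finite numbers are rational, and a submodular $v$ is given by a value oracle. Proofs that do not follow their statements are in the appendices.

\section{Competitive Mechanisms}\label{sec:compete}

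We first show what competition can add. A \emph{mechanism with budget $B$} maps every profile to nonnegative payments whose sum is at most $B$. It may depend on the costs. It is \emph{anonymous} if permuting the choices of the agents permutes their payments. Every agent can secure a nonnegative utility by choosing $\bot$, so every pure Nash equilibrium is affordable and has value at most $\FB(B)$.

\begin{theorem}\label{thm:compete}
Let there be two contents, and let $v$ be the number of posts.
\begin{enumerate}[label=\roman*)]
\item For every $k\ge1$ there is an instance with all finite costs at most $B/k$ in which $\OPT(B)=k$, while an anonymous mechanism with budget $B$ has a pure Nash equilibrium of value $2k$.
\item For every $\delta\in(0,1)$ there is an instance in which $\OPT(B)=1$, while an anonymous mechanism with budget $B$ has a mixed Nash equilibrium of expected value $3-2\delta$.
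\end{enumerate}
\end{theorem}

In Section \ref{sec:split} we prove the matching upper bounds.

\section{The Cheapest Reward Function}\label{sec:cheapest}

In this section we compute the least payment needed to elicit a given catalog. To distinguish copies of the same content, we represent a catalog by a \emph{list}, which is a finite set $S$ of \emph{slots} where slot $j$ carries a content $a_j$. We write $v(S)$ for the value of the catalog. An \emph{assignment} of $S$ matches its slots to distinct agents, and the edge $(i,j)$ costs $c_i(a_j)$. It defines a profile in which the unmatched agents choose $\bot$. Let $\Gamma(S)$ be the minimum cost of an assignment, or $\infty$ if there is none. When $\Gamma(S)<\infty$, define
\[
p_j(S)=\Gamma(S)-\Gamma(S-j)\quad(j\in S),\qquad P(S)=\sum_{j\in S}p_j(S).
\]
We call $p_j(S)$ the \emph{price} of slot $j$.

The next two lemmas are the procurement versions of results of Shapley \cite{Shapley62} and Leonard \cite{Leonard83}. We include proofs for completeness.

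\begin{lemma}\label{lem:super}
If $\Gamma(T)<\infty$, then $\Gamma$ is monotone and supermodular on the subsets of $T$. That is, $0\le p_j(R)\le p_j(S)$ whenever $j\in R\subseteq S\subseteq T$.
\end{lemma}

By adding the slots of $T\setminus S$ one at a time, we obtain for every $S\subseteq T$
\begin{align}
\sum_{j\in T\setminus S}\bigl(\Gamma(S+j)-\Gamma(S)\bigr)&\le\Gamma(T)-\Gamma(S),\label{eq:sum}\\
\Gamma(T\setminus S)&\le\Gamma(T)-\Gamma(S).\label{eq:superadd}
\end{align}

Slots with the same content have the same price. We can therefore define a reward function $f_S$ by setting $f_S(a_j)=p_j(S)$ for $j\in S$, and $f_S(a)=0$ for every other $a$.

\begin{lemma}\label{lem:price}
Suppose $\Gamma(S)<\infty$. Then $f_S$ supports every minimum-cost assignment of $S$. Every reward function $f$ that supports a profile with catalog $S$ satisfies $f\ge f_S$. Hence $S$ is the catalog of a feasible solution to Problem (\ref{eq:problem}) if and only if $P(S)\le B$.
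\end{lemma}

The condition $P(S)\le B$ plays the role of the linear budget constraint in \cite{CTWXY19}.

\section{A Splitting Algorithm}\label{sec:split}

In this section we prove the main theorem. Algorithm \ref{alg:split} takes a list $T$ with $\Gamma(T)<\infty$ and an integer $r\ge1$. The most important case is $r=1$. In that case the algorithm makes two copies of every agent, assigns $T$ to the copies at minimum cost, and separates the slots assigned to first copies from those assigned to second copies.

The algorithm uses K\H{o}nig's edge-coloring theorem \cite{Konig16}: the edges of a bipartite multigraph with maximum degree at most $d$ can be partitioned into $d$ matchings. Such a partition can be found in polynomial time.

\begin{algorithm}[htbp]
\caption{Splitting a List $T$}\label{alg:split}
find a minimum-cost bipartite multigraph between $N$ and $T$ in which every slot has degree $r$ and every agent has degree at most $r+1$\;
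partition its edges into matchings $M_0,\ldots,M_r$\;
\For{$t\leftarrow0$ \KwTo $r$}{
$T_t\leftarrow$ the set of slots not covered by $M_t$\;
$S_t\leftarrow T\setminus T_t$\;
}
output $S_0,\ldots,S_r$ and the reward functions $f_{S_0},\ldots,f_{S_r}$\;
\end{algorithm}

\begin{lemma}\label{lem:flow}
Algorithm \ref{alg:split} runs in time polynomial in the input size and $r$. The sets $T_0,\ldots,T_r$ form a partition of $T$, and this partition minimizes $\sum_{t=0}^r\Gamma(T\setminus T_t)$ among all partitions into $r+1$ possibly empty parts.
\end{lemma}

\begin{theorem}[Splitting]\label{thm:split}
For arbitrary costs, every list $T$ with $\Gamma(T)<\infty$ and every integer $r\ge1$, the output of Algorithm \ref{alg:split} satisfies
\[
P(S_t)\le r\,\Gamma(T)\qquad\text{for } t=0,\ldots,r.
\]
In particular, the catalog of every affordable profile is the sum of the catalogs of two feasible solutions to Problem (\ref{eq:problem}).
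\end{theorem}

\begin{proof}
Fix $s\ne t$ and a slot $j\in T_s$. Then $j\in S_t$ and $j\notin S_s$. Moving $j$ from $T_s$ to $T_t$ replaces $S_t$ by $S_t-j$ and $S_s$ by $S_s+j$, and it leaves the other lists unchanged. By Lemma \ref{lem:flow},
\[
\Gamma(S_t)+\Gamma(S_s)\le\Gamma(S_t-j)+\Gamma(S_s+j),
\]
which says that $p_j(S_t)\le\Gamma(S_s+j)-\Gamma(S_s)$. We sum this over $j\in T_s=T\setminus S_s$ and apply (\ref{eq:sum}) to get
\[
\sum_{j\in T_s}p_j(S_t)\le\Gamma(T)-\Gamma(S_s)\le\Gamma(T).
\]
The list $S_t$ is the union of the $r$ sets $T_s$ with $s\ne t$, so $P(S_t)\le r\,\Gamma(T)$.

If $T$ is the catalog of an affordable profile, then $\Gamma(T)\le B$. For $r=1$ the lists $S_0$ and $S_1$ partition $T$, and both are feasible by Lemma \ref{lem:price}.
\end{proof}

This gives the exact worst-case loss of reward functions, also when their budget is enlarged.

\begin{theorem}\label{thm:half}
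For arbitrary known costs and any number of agents, the following hold.
\begin{enumerate}[label=\roman*)]
\item If $v$ is subadditive, then $\OPT(B)\ge\frac12\FB(B)$.
\item If $v$ is submodular and $\beta\ge1$, then $\OPT(\beta B)\ge\frac{\lfloor\beta\rfloor}{\lfloor\beta\rfloor+1}\FB(B)$.
\end{enumerate}
For every $\beta\ge1$, there is an instance with additive $v$ and $\FB(B)>0$ in which ii) is an equality, and an instance with subadditive $v$ in which $\OPT(\beta B)=\frac12\FB(B)>0$.
\end{theorem}

\begin{proof}
Let $T$ be the catalog of an affordable profile. For i), apply Theorem \ref{thm:split} with $r=1$. Both lists are feasible, and $v(S_0)+v(S_1)\ge v(T)$.

For ii), take $r=\lfloor\beta\rfloor$. Every $S_t$ is feasible with budget $\beta B$. By submodularity,
\[
v(T)-v(S_t)\le v(T_0\cup\cdots\cup T_t)-v(T_0\cup\cdots\cup T_{t-1}).
\]
The right-hand sides sum to $v(T)$, so $v(S_t)\ge\frac r{r+1}v(T)$ for some $t$.

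For tightness, take one content, $r=\lfloor\beta\rfloor$ agents with cost $0$ and one agent with cost $B$. It is affordable for all of them to post. A reward function under which the last agent posts pays at least $B$ to each of the $r+1$ agents, which exceeds $\beta B$. So the largest feasible number of posts is $r$. For the additive instance, let $v$ count the posts. For the subadditive instance, let $v$ be $1$ on catalogs of size $1,\ldots,r$ and $2$ on larger catalogs.
\end{proof}

We can now compare reward functions with the mechanisms of Section \ref{sec:compete}. Mixed equilibria need a separate argument, because their profiles are affordable only on average. When $X$ is infinite, we assume that costs, values and payments are measurable.

\begin{theorem}\label{thm:mixed}
Consider any mechanism with budget $B$. If $v$ is subadditive, every pure Nash equilibrium has value at most $2\,\OPT(B)$, and every mixed Nash equilibrium has expected value at most $6\,\OPT(B)$. If $v$ is additive, every mixed Nash equilibrium has expected value at most $3\,\OPT(B)$.
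\end{theorem}

The factors $2$ and $3$ are tight by Theorem \ref{thm:compete}. We do not claim that $6$ is tight. Theorem \ref{thm:mixed} applies in particular to the model of \cite{CTWXY19}, so the reward function computed there obtains at least a third of the total quality of any equilibrium of any contest with the same budget.

Problem (\ref{eq:problem}) lets the website break ties. This cannot be avoided in general: if two agents can each produce the only content at cost $B$, then exactly one of them must post. For generic costs, however, no tie-breaking is needed.

\begin{corollary}\label{cor:strict}
Suppose that $X$ is finite, $v$ is subadditive, and $B$ and the finite costs $c_i(a)$ with $a\in X$ are linearly independent over $\mathbb Q$. Then there is a feasible solution $(f,x)$ with $v(x)\ge\frac12\FB(B)$ in which every $x_i$ is the unique best response to $f$.
\end{corollary}

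\section{Polynomial-Time Algorithms}\label{sec:alg}

Algorithm \ref{alg:split} needs a good affordable profile as its input. For additive values, finding one is a knapsack problem. For submodular values, splitting a $(1-1/e)$-approximate profile guarantees only $(1-1/e)/2\approx0.316$. In this section we improve this to
\[
\alpha=1-e^{-1/2}\approx0.393 .
\]

\begin{theorem}\label{thm:alg}
Let $X$ be listed explicitly and let $\epsilon>0$.
\begin{enumerate}[label=\roman*)]
\item If $v$ is additive, a feasible solution of value at least $(\frac12-\epsilon)\FB(B)$ can be computed in time polynomial in the input size and $1/\epsilon$.
\item If $v$ is submodular and $\epsilon$ is fixed, there is a randomized polynomial-time algorithm whose output is always feasible and has value at least $(\alpha-\epsilon)\FB(B)$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

We use the following known result.

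\begin{fact}[Continuous greedy \cite{CCPV11,FNS11}]\label{fact:cg}
Let $g$ be a monotone submodular set function on a finite set $D$ with $g(\emptyset)=0$. Let $Q\subseteq[0,1]^D$ be a down-closed polytope that contains the unit vectors and over which linear functions can be maximized in polynomial time. Let $G(z)$ be the expected value of $g$ on a set that contains each $d\in D$ independently with probability $z_d$. For fixed $\epsilon>0$, a randomized polynomial-time algorithm finds $z$ with $2z\in Q$ such that, with probability at least $1/2$,
\[
G(z)\ge(\alpha-\epsilon)\max\{g(A):\mathbf 1_A\in Q\}.
\]
\end{fact}

We also need three lemmas. The first is a standard comparison \cite{CCPV11}.

\begin{lemma}\label{lem:replace}
Let $v$ be submodular. Let $A_1,\ldots,A_n$ be independent random multisets over a finite set $X$, each of size at most one. Let $A_1',\ldots,A_n'$ be independent random multisets such that every content has the same expected multiplicity in $A_i'$ as in $A_i$. Then $\E\,v(\sum_iA_i)\ge\E\,v(\sum_iA_i')$.
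\end{lemma}

The second is a randomized counterpart of Theorem \ref{thm:split}.

\begin{lemma}\label{lem:random}
Suppose $\Gamma(T)<\infty$, and let $S$ contain each slot of $T$ independently with probability $1/2$. Then $\E\,P(S)\le\Gamma(T)$.
\end{lemma}

The third shows that a list with small prices interacts only weakly with any short list.

\begin{lemma}[Merging]\label{lem:merge}
Let $H$ and $R$ be disjoint lists with $\Gamma(H),\Gamma(R)<\infty$, and let $\delta\ge0$ satisfy $p_j(R)\le\delta$ for all $j\in R$. In polynomial time, one can find a reward function and a profile that it supports such that
\begin{enumerate}[label=\roman*)]
\item the catalog is $H\cup R'$ for some $R'\subseteq R$ with $|R\setminus R'|\le|H|$, and
\item the total payment is at most $P(H)+P(R)+|H|\delta$.
\end{enumerate}
\end{lemma}

Algorithm \ref{alg:sub} receives a guess $H$ of the most valuable slots of a first-best catalog, and a bound $\mu$ on the marginal value of the other slots. It splits $H$, samples a list of less valuable slots, and merges the two.

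\begin{algorithm}[htbp]
\caption{One Trial for a List $H$ with $\Gamma(H)\le B$ and a Number $\mu\ge0$}\label{alg:sub}
$k\leftarrow|H|+1$,\quad $B'\leftarrow B-\Gamma(H)$,\quad $w(\cdot)\leftarrow v(H+\cdot)-v(H)$\;
$D\leftarrow\{(i,a)\in N\times X: c_i(a)\le B',\ w(a)\le\mu\}$\;
$Q\leftarrow\{y\in\mathbb R_{\ge0}^D:\sum_ay_{ia}\le1\text{ for all }i,\ \sum_{i,a}c_i(a)y_{ia}\le B'\}$\;
obtain $z$ from Fact \ref{fact:cg}, where $g$ is $w$ applied to the multiset of second coordinates\;
let each agent $i$ independently draw content $a$ with probability $z_{ia}$ and otherwise $\bot$, and let $S$ be the resulting list\;
order $S$ arbitrarily, and let the weight $\omega_j$ be the marginal $w$-value of slot $j$ given the earlier slots\;
discard the slots with $p_j(S)>\epsilon B'/k$\;\label{line:discard}
sort the other slots by nonincreasing $\omega_j/p_j(S)$, with zero prices first, and let $R$ be the longest prefix with $\sum_{j\in R}p_j(S)\le(1-\epsilon)B'$\;\label{line:prefix}
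run Algorithm \ref{alg:split} on $H$ with $r=1$, and let $H'$ be the more valuable part\;
output the result of Lemma \ref{lem:merge} for $H'$, $R$ and $\delta=\epsilon B'/k$\;
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For additive $v$, computing $\FB(B)$ is a multiple-choice knapsack problem, which has a fully polynomial approximation scheme \cite{Lawler79}. Splitting its output with $r=1$ proves i).

For ii), we may assume $\epsilon\le1/4$ and $V:=\FB(B)>0$. It suffices to obtain value $(\alpha-5\epsilon)V$, since we can then rescale $\epsilon$. Let $L=\lceil\exp(1/\epsilon^3)\rceil$. We run Algorithm \ref{alg:sub} $\lceil16/\epsilon\rceil$ times for every catalog $H$ with $|H|<L$ and $\Gamma(H)\le B$, and every $\mu\in\{0\}\cup\{w(a):a\in X\}$. We return the best output. This takes polynomial time for fixed $\epsilon$.

\emph{Feasibility.} By Lemma \ref{lem:super}, $p_j(R)\le p_j(S)\le\epsilon B'/k$ for $j\in R$, and $P(R)\le(1-\epsilon)B'$. By Theorem \ref{thm:split}, $P(H')\le\Gamma(H)$. By Lemma \ref{lem:merge}, every trial pays at most
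\[
\Gamma(H)+(1-\epsilon)B'+(k-1)\epsilon B'/k\le B.
\]

\emph{The correct guess.} Let $T^*$ be a first-best catalog. Order its slots greedily by largest marginal value, and let $m_1\ge m_2\ge\cdots$ be the marginal values, followed by zeros. They sum to $V$. Let $k$ be the smallest index with $km_k\le\epsilon^3V$. We have $k\le L$, since otherwise $\sum_{t\le L}m_t>\epsilon^3V\ln L\ge V$. Consider a trial in which $H$ consists of the first $k-1$ slots and $\mu=m_k$, so that
\begin{equation}\label{eq:mu}
k\mu\le\epsilon^3V.
\end{equation}
The function $w$ is monotone and submodular. Every content $a$ of $T^*\setminus H$ has $w(a)\le\mu$, and $\Gamma(T^*\setminus H)\le B'$ by (\ref{eq:superadd}). So $Q$ contains an integral point of value $W:=V-v(H)$. By Fact \ref{fact:cg} and Lemma \ref{lem:replace}, with probability at least $1/2$ the vector $z$ satisfies
\[
M:=\E\,w(S)\ge(\alpha-\epsilon)W.
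\]
Fix such a $z$.

\emph{The sample.} We can generate $S$ by drawing a list $T$ with the probabilities $2z_{ia}$ and keeping each slot with probability $1/2$. Since $2z\in Q$, Lemma \ref{lem:random} gives $\E\,P(S)\le\E\,\Gamma(T)\le B'$. By Markov's inequality,
\begin{equation}\label{eq:event1}
P(S)\le(1+\epsilon)B'
\end{equation}
holds with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. If $B'=0$, it holds with probability one.

Let $\Delta_i$ be the decrease in $w(S)$ when the draw of agent $i$ is deleted. Submodularity gives $0\le\Delta_i\le\mu$ and $\sum_i\Delta_i\le w(S)$. Since $w(S)-\Delta_i$ does not depend on the draw of agent $i$, the Efron--Stein inequality \cite[Theorem 3.1]{BLM13} gives $\mathrm{Var}\,w(S)\le\sum_i\E\,\Delta_i^2\le\mu M$. By Chebyshev's inequality and (\ref{eq:mu}),
\[
\Pr\bigl[w(S)<M-\epsilon(M+V)\bigr]\le\frac{\mu M}{\epsilon^2(M+V)^2}\le\frac{\mu}{4\epsilon^2V}\le\frac\epsilon4.
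\]
So with probability at least $\epsilon/4$, we have both (\ref{eq:event1}) and
\begin{equation}\label{eq:event2}
w(S)\ge(1-\epsilon)(\alpha-\epsilon)W-\epsilon V\ge\alpha W-3\epsilon V.
\end{equation}

\emph{The value.} Assume (\ref{eq:event1}) and (\ref{eq:event2}). The weights lie in $[0,\mu]$ and sum to $w(S)$. By submodularity, every $A\subseteq S$ satisfies $w(A)\ge\sum_{j\in A}\omega_j$.

Line \ref{line:discard} discards at most $2k/\epsilon$ slots, whose total weight is at most $2\epsilon^2V$ by (\ref{eq:mu}). If Line \ref{line:prefix} does not keep all the remaining slots, then $R$ together with the next slot carries at least a $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$ share of their total price. By the sorting, it carries at least this share of their total weight. The merge loses at most $k-1$ further slots. The surviving list $R'$ therefore satisfies
\[
w(R')\ge(1-2\epsilon)\bigl(w(S)-2\epsilon^2V\bigr)-k\mu\ge\alpha W-5\epsilon V.
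\]
Since $H'\subseteq H$ and $v$ is submodular, the output has value
\[
v(H'\cup R')\ge v(H')+w(R')\ge\tfrac12v(H)+\alpha W-5\epsilon V\ge(\alpha-5\epsilon)V.
\]
Each trial with the correct guess succeeds with probability at least $\epsilon/8$. Hence one of them succeeds with probability at least $1-e^{-2}>2/3$.
\end{proof}

\section{Matching Hardness}\label{sec:hard}

Theorem \ref{thm:alg} compares with the first best, so one might hope for better ratios against $\OPT(B)$. In this section we rule this out. We say that a set $A$ \emph{hits} a set $F$ if $A\cap F\ne\emptyset$. Families of sets may contain repetitions.

\begin{lemma}\label{lem:families}
For every $\eta\in(0,1/2)$, there is a polynomial-time map from 3SAT formulas to a finite set $Y$ and two nonempty families $\mathcal C$ and $\mathcal F$ of subsets of $Y$ with the following properties.
\begin{enumerate}[label=\roman*)]
\item If the formula is satisfiable, some $A\subseteq Y$ hits every set of $\mathcal C$ and at most an $\eta$ fraction of $\mathcal F$.
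\item Otherwise, every $A\subseteq Y$ that hits at least an $\eta$ fraction of $\mathcal C$ hits at least a $1-\eta$ fraction of $\mathcal F$.
\end{enumerate}
\end{lemma}

For submodular values we also use the following form of the hardness of maximum coverage.

\begin{fact}[\cite{Feige98,FLT04}]\label{fact:cover}
For all $\xi,\lambda>0$, there is a polynomial-time map from 3SAT formulas to a set system and an integer $t$ with the following properties. If the formula is satisfiable, $t$ of the sets cover the universe. Otherwise, any $s\le\lambda t$ sets cover at most a $1-(1-1/t)^s+\xi$ fraction of it.
\end{fact}

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$, the following problems on instances with explicitly listed $X$ are NP-hard, even when all costs lie in $\{0,1,\infty\}$.
\begin{enumerate}[label=\roman*)]
\item For any fixed integer $r\ge1$ and $v$ equal to the number of posts, distinguish $\OPT(B)=n$ from $\OPT(rB)\le(\frac r{r+1}+\epsilon)n$.
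\item For an explicitly given coverage function $v$ with maximum value $1$, distinguish $\OPT(B)=1$ from $\OPT(B)\le\alpha+\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the output of Lemma \ref{lem:families}. Repeat each family uniformly so that $|\mathcal C|=K$ and $|\mathcal F|=rK$ for some $K$. Let $X=Y\cup\{a_0\}$ for a new content $a_0$. For each set of $\mathcal C$, create a \emph{costly} agent who can produce the contents of that set at cost $1$. For each set of $\mathcal F$, create a \emph{free} agent who can produce $a_0$ and the contents of that set at cost $0$. All other costs are infinite. Thus $n=(r+1)K$. Let $B=(1+\eta r)K$.

Suppose the formula is satisfiable, and let $f$ be the indicator function of the set $A$ in Lemma \ref{lem:families}. Every agent whose set is hit by $A$ is willing to post a content of $A$. The other agents are free and are willing to post $a_0$. The payment is at most $K+\eta rK=B$, so $\OPT(B)=n$.

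Suppose the formula is unsatisfiable. Let $(f,x)$ be feasible with budget $rB$, and let $A=\{a\in Y:f(a)\ge1\}$. A costly agent can post only a content of $A$. If $A$ hits less than an $\eta$ fraction of $\mathcal C$, there are at most $rK+\eta K$ posts. Otherwise, $A$ hits the sets of all but at most $\eta rK$ free agents, and each free agent whose set is hit is paid at least $1$. Then all but at most $\eta rK$ posts are paid at least $1$, so there are at most $rB+\eta rK$ posts. In both cases the number of posts is at most
\begin{equation}\label{eq:posts}
\Bigl(\frac r{r+1}+\eta r\Bigr)n.
\end{equation}
Choosing $\eta\le\epsilon/r$ proves i).

For ii), take $r=1$, and also apply Fact \ref{fact:cover} to the same formula, with $e^{-\lambda}\le\xi$. We may assume that $t$ exceeds any given constant, because otherwise enumeration decides the formula. Then in the unsatisfiable case, any $s$ sets cover at most a $1-e^{-s/t}+2\xi$ fraction of the universe. This follows from Fact \ref{fact:cover} for $s\le\lambda t$, and it is trivial for $s>\lambda t$.

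Choose $K$ so that $t$ divides $n$, and take $n/t$ disjoint copies of the set system. A content is now a pair $(a,Z)$, where $a\in Y\cup\{a_0\}$ and $Z$ is a set in one of the copies. Its cost to each agent is that of $a$. The value of a catalog is the fraction of the combined universe covered by its second coordinates.

In the satisfiable case, pay $1$ for $(a,Z)$ if $a\in A$, and pay nothing otherwise. All $n$ agents post, and they are indifferent about $Z$. So they can cover every copy, and $\OPT(B)=1$.

In the unsatisfiable case, the proof of (\ref{eq:posts}) applies with $A=\{a\in Y:f(a,Z)\ge1\text{ for some }Z\}$. So a copy receives at most $(\frac12+\eta)t$ sets on average. By concavity, the value is at most $1-e^{-1/2-\eta}+2\xi\le\alpha+\eta+2\xi$. Choosing $\eta+2\xi\le\epsilon$ completes the proof.
\end{proof}

Thus neither constant in Theorem \ref{thm:alg} can be improved by a deterministic algorithm unless $\mathrm P=\mathrm{NP}$, or by a randomized algorithm unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances have unordered contents. The theorem makes no claim about a single quality scale with increasing costs. In the related problem of item pricing, such an order is known to make approximation easier \cite{CRTT22}.

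\section{Private Types and Hidden Actions}\label{sec:bayes}

In this section we drop the assumption of known costs, and in exchange require the budget only in expectation. The set $X$ is finite. Each agent has a private type, drawn independently from her own known distribution with finite support. Her type determines a finite set of actions. Each action has a finite nonnegative cost and yields a random element of $X\cup\{\bot\}$, independently of the other agents. One action is free and always yields $\bot$. The website observes only the resulting contents. Given a reward function, each agent maximizes her expected reward minus her cost. The website may tell each type how to randomize among its best actions, and the agents randomize independently.

Let $\FB^*(B)$ be the largest expected value achievable by a planner who observes all types and then dictates a possibly random action profile, with expected total cost at most $B$.

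\begin{theorem}\label{thm:bayes}
In this model, there is a reward function with best responses whose expected payment is at most $B$, and whose expected value is at least $\frac12\FB^*(B)$ if $v$ is additive and at least $\alpha\,\FB^*(B)$ if $v$ is submodular. Neither constant can be improved.
\end{theorem}

The proof replaces splitting by linear programming duality. Passing to expected quantities and then bounding the loss from independence follows Balkanski and Hartline \cite{BH16}, who use personalized prices for single-parameter agents. The Poisson estimate is the argument of \cite{CCPV07}.

\begin{proof}
Let $s$ specify a distribution over actions for every type of every agent. Let $C(s)$ be the expected total cost, and let $z(s)\in\mathbb R^X$ give the expected number of copies of each content. Both are linear in $s$. Let $s^*$ give the distribution of each agent's action under an optimal planner, conditional on her own type. Then $C(s^*)\le B$, and $y:=z(s^*)$ is the vector of expected multiplicities of the planner's random catalog $T$.

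Let $s$ minimize $C(s)$ subject to $z(s)\ge y/2$, and let $f\in\mathbb R^X_{\ge0}$ be optimal multipliers of these constraints. By duality, $s$ minimizes $C-f\cdot z$ over all strategies, and $f\cdot z(s)=f\cdot y/2$. The minimization separates over agents and types, so $s$ consists of best responses to the reward function $f$. Comparing $s$ with $s^*$ gives
\[
C(s)-f\cdot y/2\le C(s^*)-f\cdot y.
\]
Hence the expected payment is $f\cdot y/2\le C(s^*)-C(s)\le B$. For additive $v$, the claim now follows from $z(s)\ge y/2$.

For submodular $v$, let $\Pi_\tau$ contain an independent Poisson number of copies of each content $a$, with mean $\tau y_a$. Put $\phi(\tau)=\E\,v(\Pi_\tau)$. Apply Lemma \ref{lem:replace}, replacing the post of each agent by independent Poisson multiplicities with the same means. Since $v$ is monotone and $z(s)\ge y/2$, the expected value under $s$ is at least $\phi(1/2)$. Taking $T$ independent of $\Pi_\tau$, we have
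\[
\phi'(\tau)=\sum_ay_a\,\E\bigl[v(\Pi_\tau+a)-v(\Pi_\tau)\bigr]\ge\E\bigl[v(\Pi_\tau+T)-v(\Pi_\tau)\bigr]\ge\FB^*(B)-\phi(\tau).
\]
Since $\phi(0)=0$, it follows that $\phi(1/2)\ge\alpha\,\FB^*(B)$. The tight instances are given in the appendices.
\end{proof}

\appendix
\section*{Appendices}

\subsection*{Proof of Theorem \ref{thm:compete}}

\begin{proof}
Let $X=\{a,b\}$. A free agent can produce both contents at cost $0$. A costly agent can produce only $b$.

For i), take $k$ free agents and $k$ costly agents with cost $B/k$. If a costly agent posts under a reward function $f$, then $f(b)\ge B/k$. Every free agent is then paid at least $B/k$ as well, and the budget is exceeded. So $\OPT(B)=k$.

Consider the mechanism that pays $B/k$ for each copy of $b$ if at least $k$ agents post $a$, and pays nothing otherwise. It is anonymous and has budget $B$. Let the free agents post $a$ and the costly agents post $b$. Every agent has utility $0$. A free agent who deviates receives nothing, and a costly agent can deviate only to $\bot$. So this is an equilibrium of value $2k$.

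For ii), take one free agent and two costly agents with cost $(1+\delta)B/2$. As before, $\OPT(B)=1$. The mechanism divides $B$ equally among the agents who post $b$ if somebody posts $a$, and pays nothing otherwise. Let the free agent post $a$, and let each costly agent post with probability $1-\delta$. A costly agent who posts receives $B(1-(1-\delta)/2)$ in expectation, which equals her cost. The free agent receives nothing whatever she does. So this is an equilibrium of expected value $3-2\delta$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:super}}

\begin{proof}
Monotonicity holds because costs are nonnegative. For supermodularity, it suffices to show that for $S\subseteq T$ and distinct $j,k\in T\setminus S$,
\[
\Gamma(S+j)+\Gamma(S+k)\le\Gamma(S)+\Gamma(S+j+k).
\]
Take the multigraph formed by minimum-cost assignments of $S$ and of $S+j+k$, and identify the vertices $j$ and $k$. Every slot vertex has degree $2$, and every agent has degree at most $2$. By K\H{o}nig's theorem, the edges split into two matchings, each of which covers every slot vertex. After undoing the identification, one is an assignment of $S+j$ and the other is an assignment of $S+k$.
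\end{proof}

\subsection*{Proof of Lemma \ref{lem:price}}

\begin{proof}
Let $M$ be a minimum-cost assignment of $S$, and let $M_k$ be one of $S-k$. Write $p_k=p_k(S)$. Contents that do not occur in $S$ are no better than $\bot$, and contents with infinite cost can be ignored. Three inequalities remain to be checked.

\begin{enumerate}
\item Suppose $(i,j)\in M$. Deleting this edge gives $\Gamma(S-j)\le\Gamma(S)-c_i(a_j)$. So $p_j-c_i(a_j)\ge0$.

\item Suppose $(i,j)\in M$ and $k\in S-j$. Form the multigraph $M+M_k$, and replace the edge $(i,j)$ of $M$ by $(i,k)$. Slot $j$ has degree $1$, the other slots have degree $2$, and the agents have degree at most $2$. So the edges split into assignments of $S$ and of $S-j$, and
\[
\Gamma(S)+\Gamma(S-j)\le\Gamma(S)+\Gamma(S-k)-c_i(a_j)+c_i(a_k).
\]
This says that $p_k-c_i(a_k)\le p_j-c_i(a_j)$.

\item Suppose $i$ is unmatched in $M$ and $k\in S$. The multigraph $M+M_k+(i,k)$ splits into two assignments of $S$. So $2\Gamma(S)\le\Gamma(S)+\Gamma(S-k)+c_i(a_k)$, that is, $p_k-c_i(a_k)\le0$.
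\end{enumerate}
Hence $f_S$ supports $M$, and the total payment is $P(S)$.

Conversely, suppose that $f$ supports a profile with catalog $S$, and let $u_i\ge0$ be the utilities. The cost of this profile gives $\Gamma(S)\le\sum_{k\in S}f(a_k)-\sum_iu_i$. Every edge $(i,k)$ costs at least $f(a_k)-u_i$, so $\Gamma(S-j)\ge\sum_{k\in S-j}f(a_k)-\sum_iu_i$. Subtracting gives $p_j\le f(a_j)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:flow}}

\begin{proof}
The first line of the algorithm is an integral minimum-cost flow problem, and the rewards are computed by solving assignment problems. This gives the running time.

For any partition $T_0',\ldots,T_r'$ of $T$, the sum of minimum-cost assignments of the lists $T\setminus T_t'$ satisfies the degree conditions. So the multigraph found by the algorithm exists and costs at most $\sum_t\Gamma(T\setminus T_t')$. Every slot has degree $r$ in it, so exactly one of the $r+1$ matchings misses that slot. Hence $T_0,\ldots,T_r$ is a partition. Each $M_t$ is an assignment of $T\setminus T_t$, so the multigraph costs at least $\sum_t\Gamma(T\setminus T_t)$.
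\end{proof}

\subsection*{Proof of Theorem \ref{thm:mixed}}

\begin{proof}
We may assume $\OPT(B)<\infty$. Pure equilibria are affordable, so the first claim follows from Theorem \ref{thm:half}.

Let $x$ be the random profile of a mixed equilibrium. Expected utilities are nonnegative, so $\E\sum_ic_i(x_i)\le B$. A content that costs more than $B$ is strictly dominated by $\bot$, so $c_i(x_i)\le B$ almost surely.

Suppose $v$ is subadditive. Put each post in its own group, and merge two groups whenever their total cost is at most $B$. At the end, at most one group has cost at most $B/2$. So there are at most $1+2\sum_ic_i(x_i)/B$ groups, which is at most $3$ in expectation. Each group is affordable and has value at most $\FB(B)\le2\,\OPT(B)$. This gives the bound $6\,\OPT(B)$.

Suppose $v$ is additive. A list $S$ with one slot has $P(S)=\Gamma(S)$. By Lemma \ref{lem:price}, $v(a)\le\OPT(B)$ whenever $c_i(a)\le B$ for some $i$. The mean of the bounded random vector $(c_i(x_i),v(x_i))$, where $v(\bot)=0$, is a convex combination of its values at finitely many choices of cost at most $B$. Let $X_i$ be such a finite set of choices. Then $\E\,v(x)$ is at most the value of the linear program
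\[
\max\Bigl\{\sum_i\sum_{a\in X_i}v(a)y_{ia}\ :\ y\ge0,\ \ \sum_{a\in X_i}y_{ia}=1\text{ for all }i,\ \ \sum_i\sum_{a\in X_i}c_i(a)y_{ia}\le B\Bigr\}.
\]
A basic optimal solution has at most $n+1$ positive entries. So at most one agent is fractional, and she is divided between two choices. Giving her the cheaper one yields an affordable profile and loses at most $\OPT(B)$. Therefore $\E\,v(x)\le\FB(B)+\OPT(B)\le3\,\OPT(B)$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:strict}}

\begin{proof}
Let $T$ be a first-best catalog, and let $S$ be the more valuable part given by Theorem \ref{thm:split} with $r=1$. Linear independence implies that all costs of contents are positive and that $\Gamma(T)\ne B$. So $P(S)\le\Gamma(T)<B$.

Consider the transportation problem that sends each agent to $\bot$ or to a content of $S$ that she can produce, with each content receiving its multiplicity in $S$. Its vertices are the profiles of finite cost with catalog $S$. They have distinct costs, so the optimum $x$ is unique. A linear program with an optimum has a strictly complementary primal--dual pair \cite{GT56}. Hence there are numbers $u_i$ and $g(a)$, with $g(\bot)=0$, such that $g(a)-c_i(a)\le u_i$ for $a=\bot$ and for every content $a$ of $S$, with equality exactly when $a=x_i$. In particular $u_i\ge0$ and $g(x_i)=u_i+c_i(x_i)\ge0$.

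Set $g=0$ on the other contents, which then give negative utility. Each $x_i$ is the unique best response to $g$, and it is a best response to $f_S$ by Lemma \ref{lem:price}. So it is the unique best response to $(1-\eta)f_S+\eta g$ for every $\eta\in(0,1]$. For small $\eta$, this function pays less than $B$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:replace}}

\begin{proof}
Take all $2n$ multisets to be independent, and replace $A_i$ by $A_i'$ for one $i$ at a time. Condition on the sum $A$ of the other current multisets. For a multiset $A'$ with multiplicities $A'(a)$, submodularity gives
\[
v(A+A')-v(A)\le\sum_aA'(a)\bigl(v(A+a)-v(A)\bigr),
\]
with equality when $|A'|\le1$. The right-hand side has the same expectation for $A'=A_i$ and $A'=A_i'$. So the replacement does not increase the expected value.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:random}}

\begin{proof}
For each $j\in T$, flipping the membership of $j$ preserves the distribution of $S$. Therefore
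\[
\E\bigl[\mathbf 1_{j\in S}\,(\Gamma(S)-\Gamma(S-j))\bigr]=\E\bigl[\mathbf 1_{j\notin S}\,(\Gamma(S+j)-\Gamma(S))\bigr].
\]
Summing over $j$ and using (\ref{eq:sum}) gives $\E\,P(S)\le\Gamma(T)-\E\,\Gamma(S)\le\Gamma(T)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:merge}}

\begin{proof}
Let $g=f_R$, and let $y$ be the profile of a minimum-cost assignment of $R$. By Lemma \ref{lem:price}, $g$ supports $y$, and the utilities $u_i=g(y_i)-c_i(y_i)$ lie in $[0,\delta]$. Define new costs by $c_i'(a)=c_i(a)+u_i$ for $a\in X$ and $c_i'(\bot)=0$. Let $\Gamma'$ be the assignment cost under $c'$. Let $h$ be the reward function that Lemma \ref{lem:price} gives for $H$ under $c'$, and let $\sigma$ be a minimum-cost assignment of $H$ under $c'$.

We first show that for every $j\in H$,
\begin{equation}\label{eq:shift}
h(a_j)=\Gamma'(H)-\Gamma'(H-j)\le p_j(H)+\delta.
\end{equation}
Let $M$ be a minimum-cost assignment of $H$ under $c$, and let $M'$ be one of $H-j$ under $c'$. In the multigraph $M+M'$, slot $j$ has degree $1$ and the other slots have degree $2$. So the component of $j$ is an alternating path that starts with an edge of $M$ and ends at an agent $i_0$ who is unmatched in $M'$. Exchange the edges of the two matchings along this path. This turns $M$ into an assignment of $H-j$. It turns $M'$ into an assignment of $H$ that uses the agents of $M'$ together with $i_0$. The total $c$-cost is unchanged, so
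\[
\Gamma'(H)+\Gamma(H-j)\le\Gamma(H)+\Gamma'(H-j)+u_{i_0}.
\]
This proves (\ref{eq:shift}).

Now let $f=\max\{g,h\}$. If $\sigma$ matches agent $i$ to slot $j$, set $x_i=a_j$. Since $h$ supports $\sigma$ under $c'$, the quantity $h(a_j)-c_i(a_j)$ is at least $u_i$, and at least $h(a)-c_i(a)$ for every $a\in X$. Also $u_i\ge g(a)-c_i(a)$ for every $a\in X\cup\{\bot\}$. So $x_i$ is a best response to $f$, and $f(x_i)=h(a_j)$.

If $i$ is unmatched in $\sigma$, set $x_i=y_i$. In this case $h(a)-c_i(a)\le u_i$ for every $a$. So $x_i$ is a best response to $f$, and $f(x_i)=g(y_i)$.

At most $|H|$ agents abandon their slots of $R$, which gives i). Part ii) follows from (\ref{eq:shift}).
\end{proof}

\subsection*{Proof of Lemma \ref{lem:families}}

\begin{proof}
We use the hardness of Label Cover \cite{ALMSS98,Raz98}. For every $\gamma>0$, there are a constant-size alphabet $\Sigma$ and a polynomial-time map from 3SAT formulas to bipartite graphs with a relation $R_e\subseteq\Sigma^2$ on each edge $e$, with the following properties. If the formula is satisfiable, some labeling of the vertices satisfies all the relations. Otherwise, every labeling satisfies at most a $\gamma$ fraction of them.

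Set $\ell_0=(2/\eta)\ln(1/\eta)$ and $\gamma=\eta^3/(8\ell_0^2)$. By adding unused labels, we may assume that $q:=|\Sigma|\ge1/\eta$. Let $d=\lfloor\eta q\rfloor$, so that $\eta q/2\le d\le\eta q$.

Let $Y$ consist of the triples $(e,s,s')$ with $(s,s')\in R_e$. Such a triple \emph{proposes} the labels $s$ and $s'$ for the two endpoints of $e$. The family $\mathcal C$ has one set for each edge, consisting of the triples of that edge. A \emph{test} is a choice of an edge, one of its endpoints $u$, and a label $s$. The set of this test consists of all triples in $Y$ that propose $s$ for $u$. The family $\mathcal F$ has one set for each $d$-tuple of tests, namely the union of their sets. Since $q$ and $d$ are constants, the construction takes polynomial time.

For $A\subseteq Y$, let $\Lambda(u)$ be the set of labels proposed for $u$ by triples in $A$. Let $\ell$ be the mean of $|\Lambda(u)|$ over a random endpoint of a random edge. Then $A$ hits the set of a random test with probability $\ell/q$. So it hits exactly a $1-(1-\ell/q)^d$ fraction of $\mathcal F$.

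If the formula is satisfiable, let $A$ consist of the triples of a satisfying labeling. It hits every set of $\mathcal C$ and has $\ell=1$. So it hits at most a $d/q\le\eta$ fraction of $\mathcal F$.

Suppose the formula is unsatisfiable and $A$ hits at least an $\eta$ fraction of $\mathcal C$. Then $\ell>0$. By Markov's inequality, at most an $\eta/2$ fraction of the edges $uu'$ have $|\Lambda(u)|+|\Lambda(u')|>4\ell/\eta$. So at least an $\eta/2$ fraction of the edges have a triple in $A$ and satisfy $|\Lambda(u)|\,|\Lambda(u')|\le(2\ell/\eta)^2$. Label each vertex $u$ independently and uniformly from $\Lambda(u)$, or arbitrarily if $\Lambda(u)$ is empty. The expected fraction of satisfied edges is at least $\eta^3/(8\ell^2)$. This is at most $\gamma$, so $\ell\ge\ell_0$. The fraction of $\mathcal F$ missed by $A$ is therefore at most
\[
\exp(-\ell d/q)\le\exp(-\ell_0\eta/2)=\eta.\qedhere
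\]
\end{proof}

\subsection*{Proof of Tightness in Theorem \ref{thm:bayes}}

\begin{proof}
For additive values, use the instance of Theorem \ref{thm:compete} i). If $f(b)\ge B/k$, the free agents alone receive at least $B$. So no costly agent posts with positive probability, and the expected value is at most $k=\FB^*(B)/2$.

For submodular values, take $m$ contents, where $m$ is large and even, and let $v$ count the distinct contents posted. There are $m/2$ free agents. Each of them is able to produce each content independently with probability $m^{-1/3}$, at cost $0$. There are also $m/2$ costly agents, for whom the probability is $m^{-2/3}$ and the cost is $1$. The type of an agent is the set of contents that she can produce, and actions have deterministic outcomes. Let $B=m/2$.

The planner goes through the agents and gives each one an unused content if she can produce one. The total cost is at most $B$. Each of the first $\lfloor m-m^{5/6}\rfloor$ agents faces at least $m^{5/6}$ unused contents, so she fails with probability at most $\exp(-m^{1/6})$. Hence $\FB^*(B)\ge(1-o(1))m$.

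Now take a reward function $f$ and best responses with expected payment at most $B$, and let $A=\{a:f(a)\ge1\}$. If $|A|\le\sqrt m$, each costly agent posts with probability at most $m^{-1/6}$. If $|A|>\sqrt m$, each free agent is paid at least $1$ except with probability at most $\exp(-m^{1/6})$, and each costly agent who posts is paid at least $1$. In both cases the expected number of posts is at most $(\frac12+o(1))m$.

Let $z_{ia}$ be the probability that agent $i$ posts $a$. We have $z_{ia}\le\rho:=m^{-1/3}$, so $1-z_{ia}\ge\exp(-z_{ia}/(1-\rho))$. By independence and concavity, the expected value is
\[
\sum_a\Bigl(1-\prod_i(1-z_{ia})\Bigr)\le m\Bigl(1-\exp\Bigl(-\frac{\sum_{i,a}z_{ia}}{(1-\rho)m}\Bigr)\Bigr)\le(\alpha+o(1))m.\qedhere
\]
\end{proof}

\end{document}
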